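# Locating Sources to Meet Reliability Demands in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an undirected network whose edges fail independently. The task is to find a smallest set of sources such that each vertex $v$ is cut off from all sources with probability at most a given tolerance $\delta(v)$. For every $0<\varepsilon\le 1/4$, we give a randomized algorithm that uses no more sources than an optimal solution and cuts off each $v$ with probability at most $(3/\varepsilon)\,\delta(v)^{1-\varepsilon}$. This bound does not depend on the network. The running time is polynomial in the input length and in $1/\min_v\delta(v)$. The bound is best possible up to its constant: for fixed rational $0<\varepsilon\le 1/22$, replacing $3$ by $1/22$ makes the task NP-hard. The analysis rests on a new exchange inequality for bond percolation. We also treat vertex costs, with an additional loss in reliability, when the tolerance is constant or, more generally, when a cheaper vertex never has a larger tolerance.

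## 1. Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices, possibly with parallel edges. Each edge $e$ *fails* with probability $f(e)\in(0,1)$, independently of the others, and otherwise it *works*. We write $v\leftrightarrow S$ if a path of working edges, possibly of length zero, joins $v$ to a vertex of $S$. Put

$$q(v,S)=\Pr[v\not\leftrightarrow S].$$

Thus $q(v,\emptyset)=1$, and $q(v,S)=0$ for $v\in S$. Given a tolerance function $\delta:V\to(0,1]$ and a cost function $c:V\to\mathbf R_+$, we study the problem

$$\begin{array}{ll}\text{Minimize}& c(S)=\sum_{v\in S}c(v)\\ \text{subject to}& S\subseteq V,\quad q(v,S)\le\delta(v)\quad(v\in V).\end{array}\tag{1.1}$$

We name it RELIABLE SOURCE LOCATION. A set satisfying the constraints is *feasible*, and $\mathrm{opt}$ denotes the optimal value. All input numbers are rational. We write

$$\delta_*=\min_{v\in V}\delta(v),\qquad \Lambda=\max\{4,\lceil\ln(1/\delta_*)\rceil\}.$$

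Classical source location measures reliability by the minimum cut value $\lambda(S,v)$ between $S$ and $v$, and requires $\lambda(S,v)\ge d(v)$. Tamura et al. [12] solved it for constant costs by a greedy algorithm. Arata, Iwata, Makino and Fujishige [2] explained that algorithm by a dual packing and accelerated it. They also solved the case of constant demands and proved the general case NP-hard. Sakashita, Makino and Fujishige [11] later showed logarithmic inapproximability.

The classical problem is a limit of (1.1). If $f(e)=t^{u(e)}$ for positive capacities $u$, then

$$t^{\lambda(S,v)}\le q(v,S)\le 2^n t^{\lambda(S,v)}\qquad(v\notin S),\tag{1.2}$$

so only minimum cuts matter as $t\to0$. For fixed failure probabilities this is no longer true. One source gives edge-connectivity two to a whole cycle, yet most vertices of a long cycle will probably be cut off from it. The arguments of [2, 12] uncross individual cuts and do not account for this accumulation of risk.

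For constant $c$ and $\delta$, problem (1.1) is the covering form, on undirected graphs, of the maximin access problem of Fish et al. [7], who gave hardness results and heuristics. Ceccarello et al. [5] approximated a different problem, in which each vertex must reach one assigned center. For (1.1) itself, the probability of reaching $S$ is submodular in $S$ [9]. Hence Wolsey's greedy algorithm [13], applied to sampled probabilities, gives cost $O(\log(n/\delta_*))\,\mathrm{opt}$ with $q(v,S)=O(\delta(v))$. We know of no earlier guarantee for (1.1) on general graphs with individual tolerances that is independent of $n$.

In this paper we show that, for constant costs, no extra source is needed if each vertex gives up an $\varepsilon$ fraction of the exponent of its tolerance and a factor $3/\varepsilon$. In particular, cost at most $\mathrm{opt}$ can be combined with $q(v,S)\le9\Lambda\delta(v)$. Alternatively, cost $(1+\varepsilon)\,\mathrm{opt}$ can be combined with $q(v,S)\le3\delta(v)/\varepsilon$. The algorithm is a simple local search. The main work is an exchange inequality (Theorem 3.3), which certifies that no smaller feasible set exists.

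We then extend the algorithm to *monotone* instances, in which $c(u)<c(v)$ implies $\delta(u)\le\delta(v)$. These include all instances with constant tolerance.

Finally, we prove lower bounds for constant costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $3/\varepsilon$ in front of $\delta(v)^{1-\varepsilon}$ is optimal up to a constant, and the factor $9\Lambda$ is optimal up to $O(\log\Lambda)$.

Table 1 collects these results. All our algorithms are randomized. Their running times are polynomial in the input length, $1/\varepsilon$ and $1/\delta_*$, so they are polynomial when the tolerances are at least inverse polynomial.

**Table 1:** Guarantees for RELIABLE SOURCE LOCATION (new results in bold)

| Instances | Cost at most | $q(v,S)$ at most | Status |
|---|---|---|---|
| all | $O(\log(n/\delta_*))\,\mathrm{opt}$ | $O(\delta(v))$ | follows from [9, 13] |
| $c$ constant | $\mathrm{opt}$ | $3\delta(v)^{1-\varepsilon}/\varepsilon$ | **Theorem 3.4** |
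| $c$ constant | $\mathrm{opt}$ | $\delta(v)^{1-\varepsilon}/(22\varepsilon)$ | **NP-hard** for $\varepsilon\le1/22$ |
| $c$ constant | $\mathrm{opt}$ | $9\Lambda\delta(v)$ | **Theorem 3.4** |
| $c$ constant | $\mathrm{opt}$ | $o(\Lambda/\log\Lambda)\,\delta(v)$ | **NP-hard** |
| $c$ constant | $(1+\varepsilon)\,\mathrm{opt}$ | $3\delta(v)/\varepsilon$ | **Theorem 3.4** |
| monotone | $\mathrm{opt}$ | $9j\Lambda\delta(v)$ | **Theorem 4.3** |
| monotone | $(1+\varepsilon)\,\mathrm{opt}$ | $O(\varepsilon^{-2}\log(n/\varepsilon))\,\delta(v)$ | **Theorem 4.3** |

Here $0<\varepsilon\le1/4$, and $j$ is the number of distinct costs.

Section 2 recalls two correlation inequalities and derives a packing bound. Section 3 treats constant costs and proves the exchange inequality. Section 4 treats constant tolerances and other monotone instances. Section 5 contains the lower bounds.

## 2. A Packing Bound

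We write $X-x$ for $X\setminus\{x\}$ and $X+x$ for $X\cup\{x\}$. For $X\subseteq V$, let $K_X$ be the set of edges on working paths that start in $X$. We use the following theorem of van den Berg, Häggström and Kahn.

**Lemma 2.1** ([3, Theorem 2.1]): *Let $X,Y\subseteq V$ be disjoint. Let $F$ and $F'$ be functions of $(K_X,K_Y)$, each nondecreasing in $K_X$ and nonincreasing in $K_Y$. Conditioned on the event that no working path joins $X$ to $Y$, we have $\mathbf E[FF']\ge\mathbf E[F]\,\mathbf E[F']$.*

Fix $T\subseteq V$. For $s\in T$ and $x\in V$, define

$$h_s(x)=\Pr[x\leftrightarrow s\mid s\not\leftrightarrow T-s].$$

The conditioning event has positive probability, since all edges may fail. The functions $h_s$ replace the disjoint deficient sets that form the dual solution in [2]. Their fractional disjointness is due to Kozma and Nitzan, whose short argument we include.

**Lemma 2.2** ([10, Lemma 2]): *Let $o\in T$, $A=T-o$ and $y\in V$. Then*

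$$\sum_{s\in A}h_s(y)\le\Pr[y\leftrightarrow A\mid o\not\leftrightarrow A].\tag{2.1}$$

*In particular, $\sum_{s\in T}h_s(y)\le1$.*

**Proof.** Let $\mathcal D$ be the event that no two vertices of $T$ are joined by a working path. Given $s\not\leftrightarrow T-s$, the event $\mathcal D$ is nonincreasing in $K_{T-s}$. Thus Lemma 2.1 gives $h_s(y)\le\Pr[y\leftrightarrow s\mid\mathcal D]$. Summing over $s\in A$, we bound the left side of (2.1) by $\Pr[y\leftrightarrow A\mid\mathcal D]$.

Given $o\not\leftrightarrow A$, the event $\mathcal D$ is nonincreasing in $K_A$, while $y\leftrightarrow A$ is nondecreasing in $K_A$. A second use of Lemma 2.1 gives (2.1). The right side of (2.1) is at most $1-h_o(y)$, which proves the last claim. □

The events $o\not\leftrightarrow x$ are nonincreasing in $K_o$. Repeated use of Lemma 2.1 therefore gives, for $o\in T$ and $B\subseteq V$,

$$q(o,B\cup(T-o))\ \ge\ q(o,T-o)\prod_{x\in B}\bigl(1-h_o(x)\bigr).\tag{2.2}$$

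**Lemma 2.3:** *Let $S\subseteq T$, $B\subseteq V$ and $\varepsilon>0$. If*

$$q(s,T-s)\ge(1+1/\varepsilon)\,q(s,B\cup(T-s))\qquad(s\in S),$$

*then $|S|\le(1+\varepsilon)|B|$.*

**Proof.** For $s\in S$, the union bound gives

$$\sum_{x\in B}h_s(x)\ge1-\frac{q(s,B\cup(T-s))}{q(s,T-s)}\ge\frac1{1+\varepsilon}.$$

Sum over $s\in S$ and apply Lemma 2.2 to each $x\in B$. □

## 3. The Uniform Cost Case

### 3.1. A Local Search Algorithm

We look for a set that serves every vertex well, although none of its members is served well by the others. For use in Section 4, we allow a set $Z$ of given sources and a set $U\subseteq V\setminus Z$ of candidates. Each $v\in U$ has a threshold $r(v)\ge\delta_*$.

**Algorithm BALANCE$(Z,U,r)$**

**Step 0:** Draw $M=\lceil6000n/\delta_*\rceil$ independent samples of the working subgraph. Let $\hat q(v,X)$ be the fraction of samples in which $v\not\leftrightarrow X$. For $v\in U$, choose a multiple $\hat r(v)$ of $1/M$ with $1.05\,r(v)\le\hat r(v)\le1.1\,r(v)$. Put $S:=\emptyset$.

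**Step 1:** If some $v\in U\setminus S$ has $\hat q(v,Z\cup S)>\hat r(v)$, put $S:=S+v$ and repeat Step 1.

**Step 2:** If some $s\in S$ has $\hat q(s,Z\cup(S-s))<\hat r(s)$, put $S:=S-s$ and go to Step 1. Otherwise output $S$. □

**Lemma 3.1:** *BALANCE changes $S$ at most $nM$ times. With probability at least $1-2^{-n}$, the sample is such that, for every choice of $Z$, $U$ and $r$, the output satisfies*

$$q(s,Z\cup(S-s))\ge r(s)\qquad(s\in S),\tag{3.1}$$

$$q(v,Z\cup S)\le\tfrac65\,r(v)\qquad(v\in U).\tag{3.2}$$

**Proof.** Let $N(X)$ be the number of connected components that meet $X$, averaged over the samples. Then $N(X+v)-N(X)=\hat q(v,X)$. Hence every change of $S$ increases

$$N(Z\cup S)-\sum_{s\in S}\hat r(s).$$

This quantity is a multiple of $1/M$, is initially nonnegative, and never exceeds $n$. The first claim follows.

By the Chernoff bound, each pair $(v,X)$ satisfies

$$|\hat q(v,X)-q(v,X)|\le\tfrac1{20}\max\{q(v,X),\delta_*\}$$

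except with probability $2\exp(-M\delta_*/1200)\le2e^{-5n}$. So all $n2^n$ pairs satisfy it with probability at least $1-2^{-n}$.

In that event, $q(v,X)<r(v)$ implies $\hat q(v,X)<1.05\,r(v)\le\hat r(v)$. Likewise, $q(v,X)>1.2\,r(v)$ implies $\hat q(v,X)>1.14\,r(v)>\hat r(v)$. Since neither step applies to the output, (3.1) and (3.2) hold. □

BALANCE is the usual add-and-delete search for a local maximum of a submodular function (see [6]). What remains is to compare the size of its output with that of a feasible set.

### 3.2. An Exchange Inequality

Lemma 2.3 loses a factor $1+\varepsilon$ for the following reason. A source $x$ with $h_s(x)$ close to $1$ may still give a little help to another vertex $o\in T$. Many such sources together might serve $o$ without a source of its own. The next lemma bounds their total help, however many they are.

For $0<\eta<1$, define $\varphi:[0,1]\to\mathbf R_+$ by

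$$\varphi(z)=\begin{cases}0&(z\le\eta),\\ z-\eta-\eta\ln(z/\eta)&(z>\eta).\end{cases}$$

The function $\varphi$ is nondecreasing. The function $\varphi(z)+\eta\ln z$ is concave on $(0,1]$, because its derivative is $\max\{\eta/z,1\}$.

**Lemma 3.2:** *Let $o\in T$ and $A=T-o$. For each $s\in A$, let $x_s$ be any vertex and put $z_s=1-h_s(x_s)$. Then*

$$\varphi(1)\sum_{s\in A}h_o(x_s)\ \le\ \sum_{s\in A}\varphi(z_s)+\eta\ln\frac1{q(o,A)}.\tag{3.3}$$

**Proof.** We use induction on the number of edges, discarding loops when they arise.

Suppose first that no edge is incident to $o$. Then $h_o(x_s)=0$ unless $x_s=o$, in which case $h_o(x_s)=z_s=1$. So (3.3) holds.

Otherwise take an edge $e=(o,y)$. If $y\in A$, then deleting $e$ changes none of the functions $h_s$ $(s\in T)$. Indeed, for $s\in\{o,y\}$ the conditioning forces $e$ to fail. For any other $s$, neither the event $s\not\leftrightarrow T-s$ nor the component of $s$ on that event depends on $e$. The deletion increases $q(o,A)$, so the induction hypothesis gives (3.3).

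Now let $y\notin T$, and put $p=1-f(e)$. Let $G^0$ be obtained by deleting $e$, and $G^1$ by contracting $e$ into the vertex $o$. Superscripts $0$ and $1$ refer to these two networks. Put

$$Q=q(o,A),\qquad a=\Pr\nolimits^0[y\leftrightarrow A\mid o\not\leftrightarrow A],\qquad b_s=h^0_s(y)\quad(s\in A).$$

Lemma 2.2, applied in $G^0$, gives

$$\sum_{s\in A}b_s\le a<1.\tag{3.4}$$

We have $Q^1=(1-a)Q^0$. Hence the probability that $e$ works, given $o\not\leftrightarrow A$, is

$$\pi=\frac{pQ^1}{Q}=\frac{p(1-a)}{1-pa}.$$

For any quantity $w$ defined in both networks, write $\langle w\rangle=\pi w^1+(1-\pi)w^0$. Then

$$h_o(x_s)=\langle h_o(x_s)\rangle,\qquad 1/Q=\langle1/Q\rangle.$$

Average the induction hypotheses for $G^1$ and $G^0$ with weights $\pi$ and $1-\pi$. We see that (3.3) will follow from

$$\sum_{s\in A}\bigl(\langle\varphi(z_s)\rangle-\varphi(z_s)\bigr)\ \le\ \eta\bigl(\ln\langle1/Q\rangle-\langle\ln(1/Q)\rangle\bigr).\tag{3.5}$$

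For $0\le b<1$, define

$$J(b)=\ln\bigl(1-(1-\pi)b\bigr)-(1-\pi)\ln(1-b)=\sum_{k\ge2}\frac{(1-\pi)-(1-\pi)^k}{k}\,b^k.$$

The coefficients are nonnegative, so $J$ is nonnegative, nondecreasing and superadditive. Direct substitution shows that

$$\ln\langle w\rangle-\langle\ln w\rangle=J(1-w^0/w^1)\qquad\text{whenever }0<w^0\le w^1.\tag{3.6}$$

In particular, the right side of (3.5) equals $\eta J(a)$. By (3.4) and superadditivity, it suffices to prove

$$\langle\varphi(z_s)\rangle-\varphi(z_s)\le\eta J(b_s)\qquad(s\in A).\tag{3.7}$$

Fix $s\in A$. In terms of $G^0$, we have

$$z_s^0=\Pr\nolimits^0[s\not\leftrightarrow x_s\mid s\not\leftrightarrow T-s],\qquad z_s^1=\Pr\nolimits^0[s\not\leftrightarrow x_s\mid s\not\leftrightarrow T-s,\ s\not\leftrightarrow y].$$

The events $s\not\leftrightarrow x_s$ and $s\not\leftrightarrow y$ are nonincreasing in $K_s$. Given $s\not\leftrightarrow T-s$, the second has probability $1-b_s$. Lemma 2.1 and the definition of conditional probability give, respectively, the two inequalities

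$$z_s^0\le z_s^1\le\frac{z_s^0}{1-b_s}.\tag{3.8}$$

In $G$, the probability that $e$ works, given $s\not\leftrightarrow T-s$, is $\pi_s=p(1-b_s)/(1-pb_s)$. Since $b_s\le a$, we have $\pi_s\ge\pi$. Therefore

$$z_s=\pi_sz_s^1+(1-\pi_s)z_s^0\ge\langle z_s\rangle.$$

If $z_s^0=0$, then $z_s^1=0$ by (3.8), and (3.7) is immediate. Otherwise the concavity of $\varphi(z)+\eta\ln z$ gives

$$\langle\varphi(z_s)\rangle\le\varphi(\langle z_s\rangle)+\eta\bigl(\ln\langle z_s\rangle-\langle\ln z_s\rangle\bigr)\le\varphi(z_s)+\eta J(b_s).$$

The last step uses (3.6), (3.8) and the monotonicity of $\varphi$ and $J$. This proves (3.7). □

We can now state the exchange inequality.

**Theorem 3.3:** *Let $S\subseteq T\subseteq V$ and $B\subseteq V$ satisfy $|B|<|S|$, and let $0<\eta\le1/8$. Then some $o\in S$ satisfies*

$$q(o,B\cup(T-o))\ \ge\ \eta(1-\eta)\,q(o,T-o)^{1+2\eta}.$$

**Proof.** Call $s\in S$ *matched* if $h_s(x)\ge1-\eta$ for some $x\in B$, and choose one such vertex $x_s$. By Lemma 2.2 the chosen vertices are distinct. Let $B_1$ be their set, and put $B_0=B\setminus B_1$.

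More than $|B_0|$ vertices of $S$ are unmatched. By Lemma 2.2, some unmatched $o\in S$ has $\sum_{x\in B_0}h_o(x)<1$. We estimate the product in (2.2) separately over $B_0$ and $B_1$.

First we claim that

$$\prod_{x\in B_0}(1-h_o(x))\ge\eta(1-\eta).\tag{3.9}$$

This is clear if the numbers $h_o(x)$ $(x\in B_0)$ sum to less than $\eta$. Otherwise some subfamily of them has a sum $t\in[\eta,1-\eta]$. To see this, recall that each number is less than $1-\eta$. If one is at least $\eta$, take it alone. If none is, add them until the sum first reaches $\eta$; it is then less than $2\eta$. The product over this subfamily is at least $1-t$. The remaining numbers sum to less than $1-t$, so the product over them is at least $t$. Since $t(1-t)\ge\eta(1-\eta)$, we obtain (3.9).

Next put $x_s=s$ for every $s\in T-o$ for which no vertex was chosen. Then $z_s\le\eta$ for all $s\in T-o$, and Lemma 3.2 gives

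$$\sum_{x\in B_1}h_o(x)\le\frac{\eta}{\varphi(1)}\ln\frac1{q(o,T-o)}.$$

For $x\in B_1$ we have $h_o(x)\le\eta$ by Lemma 2.2, and hence $\ln(1-h_o(x))\ge-h_o(x)/(1-\eta)$. Moreover,

$$(1-\eta)\varphi(1)\ge\frac78\Bigl(1-\frac{1+\ln8}{8}\Bigr)>\frac12.$$

It follows that

$$\prod_{x\in B_1}(1-h_o(x))\ge q(o,T-o)^{2\eta}.\tag{3.10}$$

Substituting (3.9) and (3.10) into (2.2) completes the proof. □

For $0<\varepsilon\le1/4$, we use the thresholds

$$r_1(v)=\frac5{2\varepsilon}\,\delta(v)^{1-\varepsilon},\qquad r_2(v)=\Bigl(1+\frac1\varepsilon\Bigr)\delta(v).$$

Both are at least $\delta(v)$. With $\eta=\varepsilon/2$, we therefore have

$$\eta(1-\eta)\,r_1(v)^{1+2\eta}\ge\frac{7\varepsilon}{16}\,r_1(v)\,\delta(v)^{\varepsilon}=\frac{35}{32}\,\delta(v)>\delta(v).\tag{3.11}$$

**Theorem 3.4:** *Let $c\equiv1$, let $\delta$ be arbitrary, and let $0<\varepsilon\le1/4$. In time polynomial in the input length and $1/\delta_*$, and with probability at least $1-2^{-n}$, one can find each of the following.*

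(i) *A set $S$ with $|S|\le\mathrm{opt}$ and $q(v,S)\le(3/\varepsilon)\,\delta(v)^{1-\varepsilon}$ for all $v\in V$. For $\varepsilon=1/\Lambda$, this bound is at most $9\Lambda\delta(v)$.*

(ii) *A set $S$ with $|S|\le(1+\varepsilon)\,\mathrm{opt}$ and $q(v,S)\le(3/\varepsilon)\,\delta(v)$ for all $v\in V$.*

**Proof.** For (i), run BALANCE$(\emptyset,V,r_1)$. The bound on $q(v,S)$ is (3.2). Suppose that a feasible set $B$ has $|B|<|S|$. Apply Theorem 3.3 with $T=S$ and $\eta=\varepsilon/2$. By (3.1) and (3.11), some $o\in S$ has

$$q(o,B)\ge q(o,B\cup(S-o))>\delta(o),$$

a contradiction. For $\varepsilon=1/\Lambda$ we have $\delta(v)^{-\varepsilon}\le e$, and $3e<9$.

For (ii), run BALANCE$(\emptyset,V,r_2)$. By (3.1), Lemma 2.3 applies with $T=S$ to every feasible $B$. By (3.2), we have $q(v,S)\le\frac65r_2(v)\le3\delta(v)/\varepsilon$. □

Theorem 3.3 contains the optimality of the classical greedy algorithm as a limit. Take $T=S$ and $f(e)=t^{u(e)}$, and let first $t$ and then $\eta$ tend to zero. By (1.2), whenever $|B|<|S|$, some $o\in S$ has $\lambda(B,o)\le\lambda(S-o,o)$. The output $S$ of the greedy algorithm in [2] satisfies $\lambda(S-s,s)<d(s)$ for all $s\in S$. Hence no smaller set meets the flow demands.

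## 4. The Uniform Tolerance Case

We now allow nonconstant costs. The argument for constant $\delta$ works for all monotone instances, so we give it in that form.

We need an inequality conjectured by Kozma and Nitzan [10, Conjecture 1] and proved in 2026. See [4] for a proof, and [8, Corollary 1] for the version with a target set. It is used only in this section.

**Lemma 4.1** ([4, 8]): *For $v\in V$ and nonempty $X,S\subseteq V$,*

$$\Pr[v\leftrightarrow S]\ge\Pr[v\leftrightarrow X]\cdot\min_{x\in X}\Pr[x\leftrightarrow S].$$

Consequently,

$$q(v,S)\le q(v,X)+\max_{x\in X}q(x,S).\tag{4.1}$$

This also holds if $X$ or $S$ is empty, with an empty maximum read as zero.

Let $V_1,\dots,V_j$ be a partition of $V$ such that $\delta(u)\le\delta(v)$ whenever $u$ lies in an earlier class than $v$. We write $V_{<i}$, $V_{\ge i}$ and so on for unions of classes. As in the greedy algorithm of [12], we decide on each class while all undecided vertices still act as sources.

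**Algorithm LAYERS$(r)$**

**Step 0:** Draw one sample for all calls of BALANCE.

**Step 1:** For $i=j,j-1,\dots,1$, put $S_i:=\text{BALANCE}(V_{<i}\cup S_{>i},\,V_i,\,r)$.

**Step 2:** Output $S=S_1\cup\dots\cup S_j$. □

**Lemma 4.2:** *Let $r\in\{r_1,r_2\}$, and suppose that the sample has the property in Lemma 3.1. Then $q(v,S)\le\frac65\,j\,r(v)$ for all $v\in V$. Moreover, for every feasible $B$ and every $i$,*

$$|S_{\ge i}|\le\begin{cases}|B\cap V_{\ge i}|&\text{if }r=r_1,\\ (1+\varepsilon)\,|B\cap V_{\ge i}|&\text{if }r=r_2.\end{cases}\tag{4.2}$$

**Proof.** Put $T_i=V_{<i}\cup S_{\ge i}$. We show by induction on $i$ that $q(v,S)\le\frac65\,i\,r(v)$ for $v\in V_i$. By (3.2), we have $q(v,T_i)\le\frac65r(v)$. A vertex $x\in T_i$ either belongs to $S$ or lies in an earlier class, where $r(x)\le r(v)$. In both cases $q(x,S)\le\frac65(i-1)r(v)$. Now apply (4.1) with $X=T_i$.

For (4.2), fix $i$ and put $B'=B\cap V_{\ge i}$. Let $s\in S_l$ with $l\ge i$. Since $T_i\subseteq T_l$, property (3.1) gives $q(s,T_i-s)\ge r(s)$. Since $B\subseteq B'\cup(T_i-s)$, we also have

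$$q(s,B'\cup(T_i-s))\le\delta(s).$$

For $r=r_1$, apply Theorem 3.3 to $S_{\ge i}\subseteq T_i$ and $B'$. Together with (3.11), it rules out $|B'|<|S_{\ge i}|$. For $r=r_2$, apply Lemma 2.3 to the same sets. □

**Theorem 4.3:** *Suppose that the instance is monotone, as it is when $\delta$ is constant, and let $0<\varepsilon\le1/4$. In time polynomial in the input length, $1/\varepsilon$ and $1/\delta_*$, and with probability at least $1-2^{-n}$, one can find each of the following.*

(i) *A set $S$ with $c(S)\le\mathrm{opt}$ and $q(v,S)\le9j\Lambda\delta(v)$ for all $v\in V$, where $j$ is the number of distinct costs.*

(ii) *A set $S$ with $c(S)\le(1+\varepsilon)\,\mathrm{opt}$ and $q(v,S)=O(\varepsilon^{-2}\log(n/\varepsilon))\,\delta(v)$ for all $v\in V$.*

**Proof.** Let $B$ be an optimal set.

For (i), let $c_1<\dots<c_j$ be the distinct costs, put $c_0=0$, and let $V_i$ consist of the vertices of cost $c_i$. Run LAYERS$(r_1)$ with parameter $1/\Lambda$ in place of $\varepsilon$. Lemma 4.2 gives the bound on $q(v,S)$, and

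$$c(S)=\sum_i(c_i-c_{i-1})\,|S_{\ge i}|\le\sum_i(c_i-c_{i-1})\,|B\cap V_{\ge i}|=c(B).$$

For (ii), try every $g\in\{0\}\cup\{c(v)\mid v\in V\}$. The first class consists of the vertices of cost at most $\varepsilon g/n$, and the last of those of cost greater than $g$. Divide the costs in between into $O(\varepsilon^{-1}\log(n/\varepsilon))$ intervals, each with endpoint ratio at most $1+\varepsilon$. Run LAYERS$(r_2)$ for each $g$ with the same sample, and keep the cheapest output. By Lemma 4.2, every output satisfies the stated bound on $q(v,S)$.

Consider the run in which $g$ is the largest cost in $B$, with $g=0$ if $B$ is empty. By (4.2), its output $S$ avoids the last class. Round the costs in the first class down to zero, and those in each interval down to its lower endpoint. The summation used in (i) shows that the rounded cost of $S$ is at most $(1+\varepsilon)c(B)$. Hence

$$c(S)\le\varepsilon g+(1+\varepsilon)^2c(B)\le(1+4\varepsilon)\,c(B).$$

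Replacing $\varepsilon$ by $\varepsilon/4$ gives (ii). □

## 5. NP-hardness of Better Guarantees

We reduce from VERTEX COVER in cubic graphs. There is a constant $\gamma_0>0$ such that approximating this problem within $1+\gamma_0$ is NP-hard [1].

Let $H$ be a cubic graph with $m$ edges and minimum vertex cover size $k$. Fix a positive integer $D$ and a rational $\theta\in(0,1)$. Replace each edge $(u,v)$ of $H$ by $D$ internally disjoint paths $u,x,x',v$. The three edges of each path fail with probabilities $1/2$, $\theta$ and $1/2$, in this order. The *inner* vertices $x,x'$ have tolerance $\theta$, and the *original* vertices have tolerance $2^{-3D}$. All costs are one.

**Lemma 5.1:** *This instance has $\mathrm{opt}\le Dm+k$. Conversely, suppose that $S$ satisfies*

$$q(x,S)<\tfrac14\quad(x\text{ inner}),\qquad q(v,S)<2^{-3D}(1+\theta)^{D/2}\quad(v\text{ original}).\tag{5.1}$$

*Then a vertex cover of $H$ of size at most $|S|-Dm$ can be found in polynomial time.*

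**Proof.** Let $C$ be a minimum vertex cover. Take $C$ together with one inner vertex from each path. If the path has an end outside $C$, choose the inner vertex next to that end. Every inner vertex is then cut off with probability at most $\theta$. An original vertex outside $C$ has $3D$ neighboring sources, so it is cut off with probability $2^{-3D}$. This proves the first claim.

Now let $S$ satisfy (5.1). Both outer edges of a path fail with probability $1/4$. Thus every path has an inner vertex in $S$. Let $C$ consist of the original vertices in $S$, together with one end of each edge of $H$ that has a path with both inner vertices in $S$. Then $|C|\le|S|-Dm$.

Suppose that $C$ misses an edge $(u,v)$. Then $u,v\notin S$, and each of the $D$ paths of this edge contains exactly one source. For one end, say $v$, at least $D/2$ of these paths have their source at distance two from $v$. On each such path, at least one of the first two edges from $v$ fails with probability $(1+\theta)/2$. On every other path at $v$, the first edge fails with probability $1/2$. These $3D$ events are independent, and together they cut $v$ off. Hence $q(v,S)\ge2^{-3D}(1+\theta)^{D/2}$, contrary to (5.1). □

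**Theorem 5.2:** *Let $c\equiv1$.*

(i) *For every fixed rational $0<\varepsilon\le1/22$, it is NP-hard to find a set $S$ with $|S|\le\mathrm{opt}$ and $q(v,S)\le\delta(v)^{1-\varepsilon}/(22\varepsilon)$ for all $v$. This holds even when $\delta_*$ is a constant depending only on $\varepsilon$.*

(ii) *There is a constant $\gamma>0$ such that, for every fixed integer $\alpha\ge2$, it is NP-hard to find a set $S$ with*

$$|S|\le\Bigl(1+\frac{\gamma}{\alpha\ln\alpha}\Bigr)\mathrm{opt},\qquad q(v,S)\le\alpha\,\delta(v)\quad(v\in V).$$

*This holds even when $\Lambda=\Theta(\alpha\log\alpha)$.*

**Proof.** For (i), take $\theta=5\varepsilon$ and $D=\lceil8\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. At an inner vertex the required bound is

$$\frac{\theta^{1-\varepsilon}}{22\varepsilon}=\frac5{22}\,\theta^{-\theta/5}\le\frac5{22}\,e^{1/(5e)}<\frac14.$$

Since $\ln(1+\theta)\ge\theta(1-\theta/2)$ and $\theta\le5/22$, we have

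$$\tfrac12\ln(1+\theta)-3\varepsilon\ln2\ge\Bigl(\frac{195}{88}-3\ln2\Bigr)\varepsilon>\frac\varepsilon8.$$

Therefore $(1+\theta)^{D/2}>2^{3D\varepsilon}/\varepsilon$. So the required bound at an original vertex is less than $2^{-3D}(1+\theta)^{D/2}$, and (5.1) holds. By Lemma 5.1, a set $S$ as in (i) yields a minimum vertex cover of $H$.

For (ii), take $\theta=1/(5\alpha)$ and $D=\lceil11\alpha\ln\alpha\rceil$, so that $\Lambda=\Theta(\alpha\log\alpha)$. Then $\alpha\theta<1/4$. Also $\ln(1+\theta)\ge0.95\,\theta$ gives $(1+\theta)^{D/2}>\alpha$. So (5.1) holds again.

Since $H$ is cubic, $m\le3k$. If $|S|\le(1+\xi)\,\mathrm{opt}$, then Lemma 5.1 yields a vertex cover of size at most

$$k+\xi(Dm+k)\le\bigl(1+\xi(3D+1)\bigr)k\le(1+37\,\xi\,\alpha\ln\alpha)\,k.$$

Taking $\gamma=\gamma_0/37$ completes the proof. □

Letting $\alpha$ grow in (ii) shows that it is NP-hard to achieve Theorem 3.4(i) with any factor $o(\Lambda/\log\Lambda)$ in place of $9\Lambda$. Part (ii) also shows that the fraction of extra sources in Theorem 3.4(ii) is optimal up to a factor $O(\log(1/\varepsilon))$. Since $\delta_*$ is constant in each reduction, these lower bounds apply to algorithms whose running time is polynomial in $1/\delta_*$.

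## 6. Conclusion

We have carried the uniform cost theorem for source location from minimum cuts over to independent edge failures. With no more sources than an optimal solution, local search achieves disconnection probability $O(\delta(v)^{1-\varepsilon}/\varepsilon)$ at every vertex. A sufficiently large constant-factor improvement of this bound is NP-hard. The role of disjoint deficient sets is taken by the exchange inequality of Theorem 3.3.

Two questions remain. The first is whether the factor $j$ in Theorem 4.3(i) can be removed. The second is whether the running time can be made polynomial in $\log(1/\delta_*)$ instead of $1/\delta_*$.
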